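# Superpolynomial Smoothed Lower Bounds for Chan's Rank Revealing *QR* Algorithm and for Partial Pivoting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every fixed $a>0$ and all large $n$, an orthogonal matrix $V_0$ of order $n$ is constructed such that Gaussian elimination with partial pivoting has growth factor at least $n^{c\ln\ln n}$, with $c=c(a)>0$, on *every* matrix whose entries are within $n^{-a}$ of those of $V_0$. The smoothed growth factor is therefore not polynomial in $n$ and the inverse noise level, contrary to a conjecture of Spielman and Teng. For inverse polynomial Gaussian noise, the order of the exponent matches an upper bound of Urschel. For suitable fixed singular values, Chan's rank revealing *QR* algorithm, run in exact arithmetic, fails by the same factor whenever the matrix of right singular vectors lies in this neighborhood.

## 1. INTRODUCTION

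Let $A$ be an $m$ by $n$ matrix, $m\ge n$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. A factorization

$$A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},$$

with $\Pi$ a permutation and $R_{22}$ of order $r$, reveals a rank deficiency $r$ if the ratios

$$\|R_{22}\|/\sigma_{n-r+1}\qquad\text{and}\qquad\sigma_{n-r}/\sigma_{\min}(R_{11})\tag{1.1}$$

are moderate. Chan's Algorithm RRQR($r$) [1] chooses the last $r$ columns one at a time. If $S$ is the set already chosen, it finds a unit vector $x$ that vanishes on $S$ and minimizes $\|Ax\|$, and adds to $S$ an index at which $|x_i|$ is largest. Foster [3] uses the same rule.

Chan's bound on the first ratio grows like $2^r$. His experiments led him to expect that the algorithm would nevertheless almost always succeed for large $r$. Other pivoting rules now have polynomial guarantees [2, 4, 5], but they do not tell us whether this expectation is right. A natural test is whether a small perturbation removes every serious failure. Since additive noise destroys the rank deficiency itself, we perturb the singular vectors, or multiply $A$ by a matrix near the identity.

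For suitable singular values, Chan's rule reduces to Gaussian elimination with partial pivoting on the matrix of right singular vectors. This leads to the same question about $\operatorname{growth}(X)$, the largest modulus of an entry arising under partial pivoting divided by the largest modulus of an entry of $X$. The classical examples are fragile.

**EXAMPLE 1.** Consider the following variant of Wilkinson's matrix [13], of order $k+1\ge3$:

$$\begin{pmatrix}1&&&1\\-\frac12&1&&1\\\vdots&\ddots&\ddots&\vdots\\-\frac12&\cdots&-\frac12&1\end{pmatrix}.$$

Its last pivot is $\gamma=(3/2)^k$. If $\eta>0$ is added to the $(1,k)$ entry and the row order is kept, the last pivot becomes $(\gamma^{-1}+2\eta/9)^{-1}$. Thus a gain of $\gamma$ also magnifies relative errors by about $\gamma$, and the growth stops near $1/\eta$.

Let $\|X_0\|\le1$ and $0<\tau\le1$, and let $G$ have independent standard normal entries. Sankar, Spielman, and Teng [8] proved that elimination on $X_0+\tau G$ *without* pivoting has growth polynomial in $n$ and $1/\tau$ with high probability. Spielman and Teng [10] conjectured a tail bound that would imply the same for partial pivoting. Sankar [7] obtained a quasipolynomial bound, and Huang and Tikhomirov [6] a polynomial bound for $X_0=0$. The closest earlier result is due to Urschel [12, Section 6]: with high probability,

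$$\operatorname{growth}(X_0+\tau G)\le n^{O(1)}\tau^{-O(\ln\ln n)}.\tag{1.2}$$

See [11] for an account of this work. Shah and Urschel [9] have shown that some row order with polynomial growth always exists.

We prove that the factor $\ln\ln n$ in (1.2) cannot be removed. Put

$$g(\eta)=\eta^{-\frac1{50}\ln\ln(1/\eta)}.$$

For all sufficiently small $\eta$ and all $n\ge1/\eta$, we construct an orthogonal $V_0$ such that $\operatorname{growth}(X)\ge g(\eta)$ whenever the entries of $X$ are within $\eta$ of those of $V_0$. We then give singular values for which RRQR makes both ratios in (1.1) at least $g(\eta)$, for every choice of right singular vectors in that neighborhood.

By [8], no example with a fixed pivot order can do this. In our matrices the pivot order depends on the perturbation. Some pivot choices measure the error, and later ones cancel its leading effect. The gain of Example 1 can then be repeated with little loss of relative accuracy.

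Section 2 constructs one such amplification, and Section 3 iterates it. Section 4 treats Algorithm RRQR. Section 5 shows that the growth also occurs in floating point arithmetic; elsewhere arithmetic is exact.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. Throughout, $\gamma=(3/2)^k$, where $k$ exceeds a sufficiently large absolute constant $k_0$. Constants in $O(\cdot)$ are absolute.

Elimination treats the columns in order, and the *reduced matrix* is the current Schur complement. A pivot is *admissible* if it is nonzero and its modulus is at least $1-\gamma^{-56}$ times the largest in its column. This includes partial pivoting with any rule for ties. Right multiplication by a nonsingular upper triangular matrix only rescales each pivot column, so it does not affect admissibility.

## 2. AMPLIFYING A MATRIX ONCE

Given $B$, we seek a larger matrix that partial pivoting reduces to a large multiple of $B$. To allow iteration, the output errors must be of the same kind as the input errors. Put $\epsilon=\gamma^{-25}$.

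**DEFINITION.** A *$\kappa$-copy* of $B$ is a matrix that, up to row order, has the form

$$\begin{pmatrix}B+N\\N'\end{pmatrix}(I+\Delta),$$

where $\|\Delta\|\le\kappa\epsilon$, each row of $N$ has norm at most $\kappa\gamma^{-57}$, and each row of $N'$ has norm at most $\kappa\gamma^{-2}$. The rows of $N'$ are called *idle*, and there may be any number of them.

Suppose that $B$ has $s$ columns and rows of norm at most $3/2$. Let $\rho=s^2(k+1)$ and $d=\rho+s$. Label the first $s^2k$ coordinate vectors of $\mathbb R^d$ as $e_{abi}$, in lexicographic order, where $1\le a,b\le s$ and $1\le i\le k$. Label the next $s^2$ as $e_{ab}$, and the last $s$ as $o_1,\dots,o_s$. We identify a position $t\le\rho$ with its label, and set $J=[o_1,\dots,o_s]$.

Let $L\in\mathbb R^{d\times\rho}$ be the unit lower trapezoidal matrix with columns

$$\ell_{abi}=e_{abi}-\frac12\Big(o_a+\sum_{j>i}e_{abj}\Big),\qquad \ell_{ab}=e_{ab}-\frac12o_b .$$

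Each column has norm at most $\sqrt k$. For each pair $(a,b)$, the columns $\ell_{abi}$ form a chain as in Example 1. Define $Y=[y_1,\dots,y_s]$ by

$$y_b=o_b+\frac12\sum_a e_{ab}+\frac12\sum_{a,i}(3/2)^{k-i}e_{bai}.$$

These vectors have disjoint supports and a common norm $\theta$. Summing geometric series gives

$$Y^TL=0,\qquad Y^TJ=I,\qquad Y^TY=\theta^2I,\qquad \gamma/3\le\theta\le\sqrt s\,\gamma.\tag{2.1}$$

With $c_i=(3/2)^{i-1}/(\gamma-1)$, it also gives

$$\sum_ic_i=2,\qquad \sum_ic_i\ell_{abi}=-o_a+\frac1{\gamma-1}\sum_ie_{abi}.\tag{2.2}$$

**ALGORITHM AMP($B$)**

*Purpose:* Builds a matrix with $d$ columns that $\rho$ elimination steps reduce to a copy of $B$, multiplied by $\theta$.

1. Compute a *QR* factorization $L=\Omega_1T_1$. Set $\Omega=[\Omega_1,\ Y/\theta]$, which is orthogonal by (2.1).
2. For $t=(a,b,i)$, set $\lambda_t=\gamma^{-5}$ and $u_t=y_b+e_{ab}$.
3. For $t=(a,b)$, set $\lambda_t=\gamma^2$ and $u_t=\gamma^{-2}y_a-\frac12\gamma^5\sum_ic_ie_{abi}$.
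4. For each $t\le\rho$ and each integer multiple $q$ of $\epsilon$ with $|q|\le\gamma^{-22}$, form the *candidate for step $t$*
$$p_t(q)=(1-\lambda_tq^2)e_t+2\lambda_tq\,u_t .$$
5. Let $P$ consist of all the rows $p_t(q)^T$ and the rows of $BJ^T$. Return $P\Omega$.

For the rest of this section, assume that

$$d^4\le\gamma,\qquad 1\le\kappa\le\gamma.\tag{2.3}$$

Each step has at most $2\gamma^3+1$ candidates. We have $\|u_{abi}\|\le\gamma^2$ and $\|u_{ab}\|\le2\gamma^5$, so $\|p_t(q)-e_t\|\le5\gamma^{-15}$. In particular, the rows of AMP($B$) again have norm at most $3/2$.

Let $M$ be a $\kappa$-copy of AMP($B$). Since $\Omega$ is orthogonal, we may conjugate the multiplicative error by $\Omega$ and write

$$M=\tilde PH\Omega,\qquad H=I+\Delta,\qquad\|\Delta\|\le\delta:=\kappa\epsilon\le\gamma^{-24}.$$

The rows of $\tilde P$ are the rows of $P$, each perturbed by at most $\kappa\gamma^{-57}\le\gamma^{-56}$, together with idle rows. We refer to a row of $M$ by the corresponding row of $\tilde P$.

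Without correction, the output would have relative errors $y_b^T\Delta o_a$, which can be of order $\gamma\delta$. Two facts are needed to remove them:

1. Each pivot choice records one number to high accuracy.
2. The numbers recorded along the chain $(a,b)$ cause step $(a,b)$ to select the correction $-y_b^T\Delta o_a$.

The first rests on the familiar device of finding a nearest point by maximizing over tangent lines of a parabola.

**LEMMA 2.1.** *In any admissible elimination on $M$, the following hold for every $t\le\rho$.*

(1) *Up to a common nonzero factor, the entry of a row $x^T$ in the pivot column is $x^Tz_t$. Here $z_t=Hv_t$ is annihilated by the earlier pivot rows, $v_t\in\ell_t+\operatorname{span}(\ell_1,\dots,\ell_{t-1})$, and*

$$\|v_t-\ell_t\|\le\gamma^{-12},\qquad\|z_t-\ell_t\|\le\gamma^{-12}.$$

(2) *The pivot row is a perturbed candidate $p_t(q_t)^T$ for step $t$.*

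(3) *If $\chi_t=u_t^Tz_t/e_t^Tz_t$ satisfies $|\chi_t|\le\gamma^{-22}$, then $|q_t-\chi_t|\le2\epsilon$.*

(4) *The entries of the reduced matrix after step $t$ have modulus at most $\gamma^2$.*

*Proof.* We use induction. Suppose that (2) holds for the first $j$ steps. Let $P_j$ consist of their pivot rows, let $L_j$ be the first $j$ columns of $L$, and let $E_j=[I_j\ \ 0]$. Then

$$P_jH=E_j+D,\qquad\|D\|\le\delta+12\sqrt d\,\gamma^{-15}\le\gamma^{-14}.$$

The matrix $E_jL_j$ is block diagonal. Each block is unit lower triangular, has order at most $k$, and has $-\frac12$ everywhere below its diagonal. The inverse of a block is nonnegative, with row and column sums at most $\gamma$. Hence $K=L_j(E_jL_j)^{-1}$ has norm at most $d\gamma$, and $P_jHL_j=(I+DK)E_jL_j$ is nonsingular.

The first $j$ steps therefore transform any column $\tilde PHv$ into $\tilde PHv'$, where

$$v'=v-K(I+DK)^{-1}(E_j+D)v,\qquad\|v'-v\|\le2d\gamma\|(E_j+D)v\|.\tag{2.4}$$

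For a column $v$ of $\Omega$, this bounds the reduced entries by $O(d\gamma)\le\gamma^2$, proving (4) for step $j$. For $j=t-1$ and $v=\ell_t$, we have $E_jv=0$, so $\|v_t-\ell_t\|\le2d\sqrt k\,\gamma^{-13}$. Together with the bound on $\Delta$, this proves (1).

It follows that $x^Tz_t=1+O(\gamma^{-12})$ for each candidate $x$ for step $t$. The entries of the other rows are smaller:

- For a candidate for another step, $|x^Tz_t|\le\frac12+O(\gamma^{-12})$.
- For a perturbed row of $BJ^T$, $|x^Tz_t|\le\frac34+O(\gamma^{-12})$, because $\|J^T\ell_t\|=\frac12$.
- For an idle row, $|x^Tz_t|\le2\sqrt k/\gamma$.

This proves (2).

Finally, the entry of the perturbed candidate with parameter $q$ is

$$(e_t^Tz_t)\big[1+\lambda_t\chi_t^2-\lambda_t(q-\chi_t)^2\big]+O(\sqrt k\,\gamma^{-56}).$$

If $|\chi_t|\le\gamma^{-22}$, some available $q$ is within $\epsilon$ of $\chi_t$. Compare it with the admissible choice $q_t$. Since $\lambda_t\ge\gamma^{-5}$, we obtain

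$$(q_t-\chi_t)^2\le\epsilon^2+O(\sqrt k\,\gamma^{-51})\le4\epsilon^2 .\qquad∎$$

**LEMMA 2.2.** *For all $a$ and $b$,*

$$q_{ab}=-y_b^T\Delta o_a+O(\sqrt d\,\delta).$$

*Proof.* First let $t=(a,b,i)$. Both $y_b$ and $e_{ab}$ are orthogonal to the first $s^2k$ columns of $L$. Thus $u_t^Tv_t=0$, and Lemma 2.1(1) gives

$$\chi_t=\frac{(y_b+e_{ab})^T\Delta v_t}{e_t^Tz_t}=y_b^T\Delta\ell_t+O(\sqrt k\,\delta).$$

This is $O(\sqrt d\,\gamma^{-23})$, so Lemma 2.1(3) applies. Hence

$$q_{abi}=y_b^T\Delta\ell_{abi}+O(\sqrt k\,\delta)=O(\sqrt d\,\gamma^{-23}).\tag{2.5}$$

Now let $t=(a,b)$. The pivot row of step $(a,b,i)$ annihilates $z_t$, and $\|z_t\|\le2$. Therefore

$$(1-\gamma^{-5}q_{abi}^2)\,e_{abi}^Tz_t=-2\gamma^{-5}q_{abi}\,u_{abi}^Tz_t+O(\gamma^{-56}).$$

Since $u_{abi}^T\ell_{ab}=1$, we have $u_{abi}^Tz_t=1+O(\gamma^{-10})$. Consequently

$$-\tfrac12\gamma^5e_{abi}^Tz_t=q_{abi}+O(\gamma^{-32}).$$

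Also $\gamma^{-2}y_a^Tz_t=\gamma^{-2}y_a^T\Delta v_t=O(\delta)$ by (2.1). The definition of $u_{ab}$ now gives

$$\chi_{ab}=\sum_ic_iq_{abi}+O(\delta).$$

By (2.5), this is again in the range of Lemma 2.1(3). Thus

$$q_{ab}=y_b^T\Delta\sum_ic_i\ell_{abi}+O(\sqrt k\,\delta).$$

Substitute (2.2). Its last term contributes at most $\theta\delta\sqrt k/(\gamma-1)=O(\sqrt d\,\delta)$. ∎

The two lemmas give the amplification we wanted.

**THEOREM 2.1.** *Let the rows of $B$ have norm at most $3/2$, and assume (2.3). Any $\rho$ admissible steps reduce a $\kappa$-copy of* AMP($B$) *to $\theta$ times a $d^2\kappa$-copy of $B$, where $\theta\ge\gamma/3$.*

*Proof.* Let $I+F$ be the matrix of order $d$ whose rows are the $\rho$ pivot rows, in order, followed by the rows of $J^T$. Then $\|F\|\le\gamma^{-14}$ and $J^TF=0$. Define

$$C=Y^TH^{-1}(I+F)^{-1}J.$$

By (2.4), a row $x^T$ is reduced to $x^TZ$, where $Z=H(Y/\theta+LW)$ for some $W$. The pivot rows annihilate $Z$, so $Z=(I+F)^{-1}J(J^TZ)$. By (2.1), $Y^TH^{-1}Z=\theta I$. Hence $C(J^TZ)=\theta I$, and the reduced row is

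$$\theta\,\big[x^T(I+F)^{-1}J\big]\,C^{-1}.\tag{2.6}$$

We first estimate $C$. Expanding the inverses gives

$$C=I-Y^T\Delta J-Y^TFJ+O(\theta\gamma^{-28}).$$

Row $(a,b,i)$ of $FJ$ has norm $O(\gamma^{-27})$. Row $(a,b)$ is $2q_{ab}$ times the $a$th coordinate row of $\mathbb R^s$, with an error of norm at most $\gamma^{-56}$. The vector $Y^Te_{ab}$ is half the $b$th coordinate vector. Thus entry $(b,a)$ of $C-I$ equals

$$-y_b^T\Delta o_a-q_{ab}+O(\theta\sqrt d\,\gamma^{-27}).$$

By Lemma 2.2, this is $O(\sqrt d\,\delta)$. Since $s\le\sqrt d$ and $d>k_0$, it follows that

$$\|C^{-1}-I\|=O(d\delta)\le d^2\kappa\epsilon.$$

It remains to examine the bracket in (2.6). We have $\|(I+F)^{-1}\|\le2$ and $J^T(I+F)^{-1}J=I$. A perturbed row of $BJ^T$ therefore gives the corresponding row of $B$, with error at most $2\kappa\gamma^{-57}$. An idle row gives a row of norm at most $2\kappa\gamma^{-2}$. An unused candidate is within $12\gamma^{-15}$ of a pivot row, for which the bracket vanishes, so it becomes idle. ∎

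## 3. AMPLIFYING REPEATEDLY

Each application of AMP multiplies the output by at least $\gamma/3$ and its relative error by at most $d^2$. It also roughly squares the number of columns. There is therefore room for about $\log_2k$ applications.

**THEOREM 3.1.** *Let $k\ge k_0$ and $n\ge\gamma^4$, and let the integer $h\ge1$ satisfy*

$$(k+2)^{2^{h+2}}\le\gamma.\tag{3.1}$$

*There are an orthogonal $V_0\in\mathbb R^{n\times n}$ and an integer $r<(k+2)^{2^h}$ with the following property. If $\|X-V_0\|_{\max}\le\gamma^{-60}$, then every admissible elimination on $X$ continues for $r$ steps and leaves in column $r+1$ an entry of modulus at least*

$$\Gamma=\gamma^{h-3}.$$

*Proof.* Let $B_0=(1)$ and $B_j=\mathrm{AMP}(B_{j-1})$. The number $s_j$ of columns of $B_j$ satisfies $s_j\le(k+2)s_{j-1}^2$, so $(k+2)s_j\le(k+2)^{2^j}$. By (3.1),

$$s_h^4\le\gamma,\qquad\prod_{j=1}^h2s_j^2\le\gamma.\tag{3.2}$$

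Put $d=s_h$ and $r=d-1$. The matrix $B_h$ has at most $3d\gamma^3\le n$ rows, each of norm at most $3/2$. Hence $\|B_h\|\le\gamma^2$. Since $p_t(0)=e_t$, induction also gives $B_j^TB_j\succeq I$.

Append zero rows to obtain $n$ rows, and compute a *QR* factorization

$$\begin{pmatrix}B_h\\0\end{pmatrix}=V_1T,\qquad\|T\|\le\gamma^2,\qquad\|T^{-1}\|\le1.\tag{3.3}$$

Let $V_0$ be any orthogonal matrix whose first $d$ columns are $V_1$.

Let $X_1$ be the first $d$ columns of $X$. The rows of $(X_1-V_1)T$ have norm at most $\sqrt d\,\gamma^{-58}\le\gamma^{-57}$. Thus $X_1T$ is a 1-copy of $B_h$, and it has the same admissible pivots as $X_1$.

By (3.2), Theorem 2.1 can be applied $h$ times. After $r$ steps, $X_1T$ has been reduced to a $\gamma$-copy of $(1)$, multiplied by at least $(\gamma/3)^h$. Such a copy contains an entry of at least $\frac12$. The reduced column of $X$ is obtained by dividing by the last diagonal entry of $T$. It therefore contains an entry of modulus at least

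$$\tfrac12(\gamma/3)^h\gamma^{-2}\ge\gamma^{h-3}.\qquad∎$$

**THEOREM 3.2.** *There is an absolute constant $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $n\ge1/\eta$, some orthogonal $V_0\in\mathbb R^{n\times n}$ satisfies*

$$\operatorname{growth}(X)\ge g(\eta)\qquad\text{whenever}\qquad\|X-V_0\|_{\max}\le\eta.$$

*Proof.* Choose the largest $k$ with $\gamma^{60}\le1/\eta$, and then the largest $h$ satisfying (3.1). As $\eta\to0$,

$$\ln\gamma\sim\frac{\ln(1/\eta)}{60},\qquad h\sim\frac{\ln\ln(1/\eta)}{\ln2}.$$

Since $60\ln2<50$, for sufficiently small $\eta$ we have

$$\Gamma\ge5g(\eta).\tag{3.4}$$

Now apply Theorem 3.1, noting that $\|X\|_{\max}\le2$. ∎

The next pivot is at least as large as the entry found in Theorem 3.1. The result therefore also holds if growth is measured only in the upper triangular factor.

**COROLLARY 3.1.** *Let $\tau>0$, and suppose that $\eta=\max(1/n,\,3\tau\sqrt{\ln n})\le\eta_0$. For the matrix $V_0$ of Theorem 3.2,*

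$$\Pr\big[\operatorname{growth}(V_0+\tau G)\ge g(\eta)\big]\ge1-2n^{-2}.$$

*In particular, for fixed $a>0$, $\tau\le n^{-a}$, and large $n$, the growth is at least $n^{c\ln\ln n}$ with this probability, where $c>0$ depends only on $a$.*

*Proof.* Each entry of $G$ exceeds $3\sqrt{\ln n}$ in modulus with probability at most $2n^{-9/2}$. Take a union bound. ∎

Together with (1.2), this shows that for $\tau=n^{-a}$ the smoothed growth factor of partial pivoting is $n^{\Theta(\ln\ln n)}$. On the same random matrices, elimination without pivoting has polynomial growth with high probability [8].

The two bounds also locate the noise level at which polynomial growth is lost. The bound (1.2) is polynomial in $n$ when $\ln(1/\tau)=O(\ln n/\ln\ln n)$. Corollary 3.1 gives superpolynomial growth whenever $\ln(1/\tau)$ is of larger order.

## 4. HIDING THE RANK DEFICIENCY

We return to Algorithm RRQR. Fix $\gamma$, $r$, $V_0$, and $\Gamma$ as in the proof of Theorem 3.2. Put

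$$\mu=\min\Big(\frac{\gamma^{-112}}{64\,n\,9^r},\ \frac1{4\Gamma^2}\Big),\qquad\Phi=\operatorname{diag}(\phi_1,\dots,\phi_n)=\operatorname{diag}(\mu^r,\dots,\mu,1,\dots,1).$$

**LEMMA 4.1.** *Suppose that*

$$A^TA=\beta^2I+X^{-T}\Phi X^{-1},$$

*where $\beta\ge0$ and $\|X\|,\|X^{-1}\|\le2$. Then the indices chosen by* RRQR($r$) *are the pivot rows of an admissible elimination on $X$.*

*Proof.* Suppose that this holds for the set $S$ of the first $t-1$ indices, where $t\le r$. Keep the pivot rows in place as zero rows. Each elimination step then multiplies on the left by a matrix $I-\ell e_i^T$ with $\|\ell\|_\infty\le2$.

The product $E$ of these matrices satisfies $\|E\|_\infty\le3^r$. It annihilates the first $t-1$ columns of $X$ and fixes every vector that vanishes on $S$. The pivot column $w_t=EXe_t$ vanishes on $S$, and

$$X^{-1}w_t=(*,\dots,*,1,0,\dots,0)^T,\tag{4.1}$$

with the 1 in position $t$. Hence $\|Aw_t\|^2\le(\beta^2+4\phi_t)\|w_t\|^2$.

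Let $x=X\alpha$ be the minimizing unit vector used by RRQR. Comparison with $w_t$ gives $\sum_j\phi_j\alpha_j^2\le4\phi_t$. The part $\alpha'$ of $\alpha$ beyond position $t$ therefore has norm at most $2\sqrt\mu$. Since $x=Ex=\alpha_tw_t+EX\alpha'$,

$$\|x-\alpha_tw_t\|_\infty\le4\cdot3^r\sqrt\mu\le\tfrac12\gamma^{-56}\|x\|_\infty.$$

An index maximizing $|x_i|$ is thus an admissible pivot for $w_t$. ∎

**THEOREM 4.1.** *Let $0<\eta\le\eta_0$ and $n\ge1/\eta$. There are an integer $r<n$ and an orthogonal $V_0$ for which* RRQR($r$)*, in exact arithmetic and with any rule for ties, behaves as follows.*

(a) *There is a positive diagonal $\Sigma$ such that every $A=U\Sigma V^T$ with $U^TU=I$, $V$ orthogonal, and $\|V-V_0\|_{\max}\le\eta$ gives*

$$\|R_{22}\|\ge\tfrac12\|A\|\ge g(\eta)\,\sigma_{n-r+1},\qquad\sigma_{\min}(R_{11})\le\sigma_{n-r}/g(\eta).$$

(b) *There is a nonsingular $A_0$ such that every $A=A_0(I+D)$ with $\|D\|\le\eta/2$ gives*

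$$\sigma_{\min}(R_{11})\le\sigma_{n-r}/g(\eta).$$

*Proof.* In (a), take $\beta=1/\Gamma$, $\Sigma^2=\beta^2I+\Phi$, and $X=V$. In (b), take $\beta=0$, $A_0=\Phi^{1/2}V_0^T$, and $X=(I+D)^{-1}V_0$. In both cases Lemma 4.1 applies, $\|X-V_0\|_{\max}\le\eta$, and $\sigma_{n-r}\ge\frac12$.

Let $S$ be the set chosen by RRQR($r$). By Theorem 3.1, the next pivot column $w=w_{r+1}$ has norm at least $\Gamma$. It vanishes on $S$ and has the form (4.1). Therefore

$$\sigma_{\min}(R_{11})^2\le\frac{\|Aw\|^2}{\|w\|^2}\le\beta^2+4\mu+\Gamma^{-2}\le3\Gamma^{-2}.$$

With (3.4), this proves both assertions about $R_{11}$.

In case (a), write $w=V(\alpha^T,1,0,\dots,0)^T$ with $\alpha\in\mathbb R^r$. Then $\|\alpha\|^2\ge\Gamma^2-1\ge\Gamma^2/2$. Let $V_S$ be the square submatrix of $V$ in rows $S$ and columns $1,\dots,r$. Since $w$ vanishes on $S$, we have $\|V_S\alpha\|\le1$. Thus $\sigma_{\min}(V_S)\le\sqrt2/\Gamma$.

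Let $y$ be a corresponding unit left singular vector. The principal submatrix of $V\Sigma^{-2}V^T$ indexed by $S$ is $(R_{22}^TR_{22})^{-1}$, so

$$\|R_{22}\|^{-2}\le y^T(R_{22}^TR_{22})^{-1}y\le\frac{2}{\beta^2\Gamma^2}+1=3.$$

Finally, $1\le\|A\|=(1+\beta^2)^{1/2}\le2/\sqrt3$ and $\sigma_{n-r+1}\le\sqrt2/\Gamma$. The remaining inequalities follow from (3.4). ∎

In (a), the block $R_{22}$ is comparable in norm to $A$ itself, although $r$ singular values are smaller than all the others by a factor of at least $g(\eta)$. This part keeps the singular values fixed, and the small ones are tightly clustered. Part (b) allows them to move, but concerns only $R_{11}$.

The same proof works for any $h\ge4$ satisfying (3.1), with $\Gamma/5$ in place of $g(\eta)$. Take $\eta=1/n$ and keep $h$ fixed. Then, for every $C$ and all large $n$, a failure by the factor $n^C$ occurs with $r\le(\ln n)^{C'}$, where $C'$ depends only on $C$. By comparison, Chan's bound is polynomial for $r=O(\ln n)$.

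## 5. FLOATING POINT NOTE

The precision needed to observe the growth is only $O(\ln(1/\eta))$ bits.

**COROLLARY 5.1.** *Theorem 3.2 also holds for the computed growth factor when partial pivoting is carried out in floating point arithmetic with unit roundoff $u\le\eta^2$, without overflow or underflow.*

*Proof.* Consider only the first $d=s_h$ columns. For the analysis, multiply each computed reduced matrix by the corresponding trailing block of $T$ in (3.3). Call the steps covered by one application of Theorem 2.1 a stage. Suppose that a stage begins with $\Theta M$, where $\Theta>0$ and $M$ is a $\kappa$-copy with $2\kappa\le\gamma$.

We claim that its first $t$ computed steps agree with exact partial pivoting on $\Theta(M+M_t)$, where the rows of $M_t$ have norm $O(tud\gamma^4)$. Assume this for $t$. Since $t\le d$ and $u\le\gamma^{-120}$, the matrix $M+M_t$ is a $2\kappa$-copy.

By Lemma 2.1(4) and (3.3), the entries actually stored are at most $\Theta\sqrt d\,\gamma^2$ in modulus. The next step therefore commits errors $O(u\Theta\sqrt d\,\gamma^2)$ in the new reduced matrix. After multiplication by the trailing block of $T$, these errors have row norms $O(u\Theta d\gamma^4)$. They occupy only nonpivot rows and later columns. They can thus be added to the input of the stage without changing any pivot choice already made. This proves the claim.

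By Theorem 2.1, the stage for $B_j$ now multiplies $\kappa$ by $2s_j^2$ instead of $s_j^2$. Inequality (3.2) allows for this, and the rest of the proof is unchanged. ∎

## 6. CONCLUSION

Partial pivoting can have superpolynomial growth throughout an inverse polynomial neighborhood of an orthogonal matrix. With Urschel's upper bound, this determines its smoothed growth factor under inverse polynomial Gaussian noise, up to the constant in the exponent. For suitable singular values, Chan's algorithm likewise fails to reveal the rank throughout such a neighborhood of singular vectors.

The results are asymptotic. The constants are far too large for numerical examples, and nothing here conflicts with the good behavior of either method in practice. We have not proved a matching upper bound for Algorithm RRQR, nor determined whether $\|R_{22}\|$ can fail in the same way under the perturbations of Theorem 4.1(b).
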